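# Technical Note: How Slow Is the Expectation-Maximization Algorithm for the Markov Chain Choice Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expectation-maximization algorithm of Şimşek and Topaloglu fits the Markov chain choice model by imputing the path of each customer. We ask how much a purchase can reveal about this path, and hence how fast the algorithm can converge. Let $m$ be the number of products that are ever unavailable and $\nu_{\max}$ be the largest fitted share of first choices among them. For every data set, at every fixed point with positive parameters, the local contraction factor is at least $1-4/(m(1-\nu_{\max})-1)$, provided that the denominator is positive. For population data from the model, the constant 4 improves to 1, which is asymptotically best possible. The dependence on $\nu_{\max}$ cannot be dropped.

We then consider population data from chains whose product probabilities are of order $1/m$ and whose no-purchase probabilities are bounded below. If products are offered independently with a common probability, $s\ge1$ of them on average, then the algorithm locally needs order $m^3/s^2$ iterations per digit of accuracy, and this order is exact. In the same setting, a closed-form correction of its step has a local rate that depends on neither $m$ nor $s$.

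## 1 Introduction

A firm that plans an assortment needs to know where demand goes when a product is missing. The Markov chain choice model of Blanchet et al. (2016) describes substitution by a random walk, which starts at the first choice of the customer and stops at the first product on offer. Sales records show only where the walk stopped. Şimşek and Topaloglu (2018) fit the model with an expectation-maximization (EM) algorithm that imputes the rest of the walk. With the parameters bounded away from zero, they prove that its limit points are stationary. They do not give a rate.

In their experiments, the algorithm stops after 31 to 52 iterations, once the gain in log-likelihood falls below 0.01%. However, their Table 2 shows that direct maximization gains about 0.2% more, twenty times the tolerance, on every instance. In this paper, we ask whether slow convergence is forced by the model. The local speed of an EM algorithm is the fraction of the complete information that the observed data retain. The question is therefore whether subsets can be offered in such a way that purchases reveal a fixed fraction of what paths would reveal.

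**Main Contributions.** The answer is negative unless one product takes almost all first choices among the $m$ products that are ever unavailable. Theorem 1 bounds the speed at every positive fixed point by a quantity of order $1/(m(1-\nu_{\max}))$. It assumes nothing about the offered subsets, the sample size or the true choice behavior. For population data from the model, its constant is asymptotically sharp. The exception is real, since for every $m\ge3$ we construct an instance with a dominant product and speed at least $1/3$.

Our other results concern population data under independent availability, which is the design of Şimşek and Topaloglu (2018). We assume that the true chain is regular, meaning that its product probabilities are of order $1/m$ and its no-purchase probabilities are bounded below. With availability probability $a\ge1/m$, we locate the whole spectrum up to constants: $m$ directions have speed of order $a$ and the other $m(m-1)$ have speed of order $a^2/m$. For $a=1/2$, we also show that the algorithm, started at the uniform chain, needs at least order $m$ iterations to move away from the multinomial logit family. Finally, we give a correction that uses only the output of the expectation step and has a local rate independent of $m$ and $a$.

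**Related Literature.** The connection between EM rates and missing information is due to Dempster et al. (1977), and Xu and Jordan (1996) view EM as preconditioned gradient ascent. Fessler and Hero (1994) study a related slowdown caused by background counts in emission tomography. Meng and van Dyk (1997) and Varadhan and Roland (2008) give general acceleration methods. Our correction is close in spirit to the centering of Gelfand et al. (1995), and our main proof uses the regeneration idea of Athreya and Ney (1978) and Nummelin (1978).

For the Markov chain choice model, we rely on the balance equations in Feldman and Topaloglu (2017) and on a first-visit identity that Gupta and Hsu (2020) use for identification. El Housni et al. (2025) and Akcay et al. (2026) develop EM algorithms for multiple categories and for panel data. Yu et al. (2026) compare assortment designs numerically. We know of no earlier bound on the rate of EM for this model in terms of the number of products.

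**Outline.** Section 2 defines the speeds of the algorithm. Section 3 gives the bound for arbitrary data. Section 4 treats randomly offered subsets, Section 5 gives the corrected algorithm and Section 6 concludes.

## 2 Markov Chain Choice Model and Speeds of the Algorithm

Let $N$ be the set of products. A no-purchase option, if present, is a product that is always offered. The data are a probability distribution on pairs $(S,k)$, where $S\subset N$ is the offered subset and $k\in S$ is the purchase. This distribution may be empirical, and $\mathbb E$ denotes expectation under it. Let $A$ be the set of products missing from at least one subset in the data, and let $m=|A|$.

The parameters $\theta=(\lambda,\rho)$ are the distribution $\lambda$ of the first choice and the transition rows $\rho_i$ for $i\in A$. We take $\rho_{ii}=0$ and call $\theta$ *positive* if all its other entries are positive. Given $S$, let $U=N\setminus S$ and let $G(S)$ be the matrix $(I-\rho_{UU})^{-1}$, padded with zeros. The row vector $x(S)=\lambda G(S)$ gives the expected numbers of visits to unavailable products. Let $\Psi_k(j,S)$ be the probability of purchasing $k$ when starting at $j$, and let $p_k(S)=\sum_j\lambda_j\Psi_k(j,S)$. Both are zero for $k\notin S$. Dropping the argument $S$, we have the balance equations

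$$p+x=\lambda+x\rho. \tag{1}$$

For an observation $(S,k)$, put $h_j=\Psi_k(j,S)/p_k(S)$. Then $\lambda\cdot h=1$, and $\rho_i\cdot h=h_i$ for $i\notin S$. Define

$$r_j=\mathbb E\,h_j,\qquad w_i=\mathbb E[x_ih_i],\qquad r_{ij}=\mathbb E[x_ih_j]/w_i. \tag{2}$$

One iteration of the algorithm in Sections 4.2 and 4.3 of Şimşek and Topaloglu (2018) is the map $M$ that replaces $\lambda_j$ by $\lambda_jr_j$ and $\rho_{ij}$ by $\rho_{ij}r_{ij}$.

Those authors allow self-transitions, but excluding them loses nothing. Since $r_{ii}=1$, the algorithm never changes $\rho_{ii}$. Deleting this entry and renormalizing the row leaves $h$ unchanged and multiplies $x_i$ by a constant, so it changes neither $r_j$ nor $r_{ij}$. Their lower bounds on the parameters also have no effect near a fixed point where these bounds are slack.

A *direction* $\delta=(\delta\lambda,\delta\rho)$ has zero sum in each row and $\delta\rho_{ii}=0$. Differentiating (1) along $\delta$ and taking the inner product with $h$ gives $\dot p_k/p_k=(\delta\lambda+\sum_ix_i\,\delta\rho_i)\cdot h$. Thus the log-likelihood $L(\theta)=\mathbb E\log p_k(S)$ has derivative

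$$L'(\delta)=\sum_jr_j\,\delta\lambda_j+\sum_{i\in A}w_i\sum_jr_{ij}\,\delta\rho_{ij}. \tag{3}$$

Let $H(\delta)$ be the negative second derivative of $L$ along $\delta$, and let

$$C(\delta)=\sum_j\frac{(\delta\lambda_j)^2}{\lambda_j}+\sum_{i\in A}w_i\sum_{j\ne i}\frac{(\delta\rho_{ij})^2}{\rho_{ij}}.$$

We identify these quadratic forms with their matrices on the space of directions. The direction $M(\theta)-\theta$ maximizes $L'(\delta)-C(\delta)/2$, so $M(\theta)=\theta+C^{-1}\nabla L$. At a positive fixed point, the Jacobian of $M$ is therefore $I-C^{-1}H$. We call the eigenvalues of $C^{-1}H$ the *speeds*. The smallest is

$$\gamma=\min_{\delta\ne0}H(\delta)/C(\delta).$$

The form $C-H$ is an average conditional variance, so the speeds are at most one (Dempster et al. 1977). If the Jacobian at a fixed point has spectral radius below one, then this radius is the worst-case asymptotic factor by which the error shrinks per iteration (Ortega and Rheinboldt 1970, Theorem 10.1.4). For small $\gamma>0$, a digit of accuracy thus costs order $1/\gamma$ iterations. For $\gamma\le0$, the map is not a local contraction.

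We call the data *exact at* $\theta$ if the law of $k$ given $S$ is $p(S)$. In this case, $\mathbb E[h_j\,|\,S]=1$, so $\theta$ is a fixed point and $w_i=\mathbb E\,x_i$. Moreover, $C$ is the Fisher information of the path, and

$$H(\delta)=\mathbb E\sum_{k\in S}\dot p_k^2/p_k \tag{4}$$

is the Fisher information of the purchase.

## 3 A Speed Limit for Arbitrary Data

For $j\in A$, let $\nu_j=\lambda_j/\sum_{l\in A}\lambda_l$, and let $\nu_j=0$ otherwise. Write $\nu_{\max}=\max_j\nu_j$.

**Theorem 1** *Let $\theta$ be a positive fixed point for arbitrary data, and assume that $D=m(1-\nu_{\max})-1>0$. Then $\gamma\le4/D$. If the data are exact at $\theta$, then $\gamma\le1/D$.*

We first find a transition that is hard to detect under all subsets at once, and then use it to construct a slow direction.

### 3.1 A Transition That No Subset Exposes

For distinct $i,j\in A$ and an observation $(S,k)$ with $i\notin S$, define

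$$z=(\nu G)_i,\qquad f=\frac{\Psi_k(j,S)}{\sum_l\nu_l\Psi_k(l,S)},\qquad R=\frac1{m\rho_{ij}}.$$

**Lemma 2** *If $\theta$ is positive and $m\ge2$, then there are distinct $i,j\in A$ with $(m-1)\nu_i\rho_{ij}\le\nu_j$ and the following property. For every nonempty $S$ with $i\in N\setminus S\subset A$, there is $g(S)\in[0,R]$ such that*

$$0\le zf-G_{ji}+g(S)\le R\qquad\forall\,k\in S.$$

The idea is to regard part of every transition row as a restart from $\nu$. With suitable restart probabilities, no product accounts for more than a fraction $1/m$ of all starts, whatever subset is offered.

*Proof.* Let $u>0$ be a left Perron vector of the irreducible substochastic matrix $\rho_{AA}$, so that $u\rho_{AA}\le u$. Choose distinct $i,j\in A$ to minimize $u_i\rho_{ij}/\nu_j$, and let $\mu$ be the minimum. Then

$$u_i\ge\sum_{l\in A\setminus\{i\}}u_l\rho_{li}\ge(m-1)\mu\nu_i,$$

which gives the first claim.

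For $l\in A$, put $\varepsilon_l=\mu/u_l$ and $\rho^\circ_l=\rho_l-\varepsilon_l\nu$. By the choice of $\mu$, the off-diagonal entries of $\rho^\circ$ are nonnegative. The matrix $I-\rho^\circ_{UU}$ has nonpositive off-diagonal entries and positive row sums. Hence it has a nonnegative inverse $G^\circ$, which we pad with zeros.

Let $y=\nu G^\circ$. On $A$, we have

$$u(I-\rho^\circ_{AA})=u-u\rho_{AA}+m\mu\,\nu\ge m\mu\,\nu.$$

Restricting to $U$ removes only nonpositive terms from the left side, so $u_U(I-\rho^\circ_{UU})\ge m\mu\,\nu_U$. Multiplying by $G^\circ$ yields

$$y_i\le\frac{u_i}{m\mu}=\nu_jR. \tag{5}$$

Write $\psi_l=\Psi_k(l,S)$, $\bar\psi=\nu\cdot\psi$ and $\sigma=G^\circ\varepsilon$. Substituting $\rho_l=\rho_l^\circ+\varepsilon_l\nu$ into the equations $(I-\rho_{UU})G_{UU}=I$ and $\psi_l=\rho_l\cdot\psi$ for $l\in U$, we obtain

$$G_{li}=G^\circ_{li}+\sigma_lz,\qquad \psi_l=\psi^\circ_l+\sigma_l\bar\psi\qquad\forall\,l\in N. \tag{6}$$

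Here $\psi^\circ_l=\sum_{l'\in U}G^\circ_{ll'}\rho^\circ_{l'k}$ on $U$ and $\psi^\circ=\psi$ on $S$, so $\psi^\circ\ge0$. Averaging (6) with weights $\nu$ gives

$$y_i=\sum_l\nu_lG^\circ_{li}=z(1-\nu\cdot\sigma)=\sum_l\nu_l\,z\psi^\circ_l/\bar\psi.$$

All terms in both sums are nonnegative. By (5), both $G^\circ_{ji}$ and $z\psi^\circ_j/\bar\psi$ lie in $[0,R]$. Finally, (6) gives $zf-G_{ji}=z\psi^\circ_j/\bar\psi-G^\circ_{ji}$, so we can take $g(S)=G^\circ_{ji}$. □

### 3.2 Proof of Theorem 1

Take $i,j$ from Lemma 2. Let $\delta$ change only row $i$, by the vector

$$d=e_j-\nu+\nu_i(e_i-\rho_i),$$

where $e_l$ is a unit vector. This is a direction because $d_i=0$ and $\sum_ld_l=0$.

**Computation of $H(\delta)$.** Replacing $\rho_i$ by $\rho_i+td$ has the same effect in (1) as replacing $\lambda$ by $\lambda+t\,x_i(t)\,d$. With $q=(dG)_i$, it follows that

$$x_i(t)=\frac{x_i}{1-tq},\qquad p_k(t)=p_k\,\big(1+t\,x_i(t)\,d\cdot h\big).$$

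Letting $Y=x_i\,d\cdot h$ and differentiating twice, we get $H(\delta)=\mathbb E[Y(Y-2q)]$. Observations with $i\in S$ contribute zero to this expectation and to those below.

For $i\notin S$, we have $(e_i-\rho_i)\cdot h=0$ and $((e_i-\rho_i)G)_i=1$. Let $\beta=\sum_{l\in A}\lambda_lh_l\in(0,1]$. Since $x_i=z\sum_{l\in A}\lambda_l$,

$$x_i\,\nu\cdot h=\beta z,\qquad x_ih_j=\beta zf,\qquad Y=\beta z(f-1),\qquad q=G_{ji}-z+\nu_i.$$

At a positive fixed point, $\mathbb E[x_ih_l]=w_i$ for every $l\in N$. Hence $\mathbb E[\beta z]=\mathbb E[\beta zf]=w_i$ and $\mathbb E\,Y=0$. Also, $0\le f\le1/\nu_j$ implies $(1-f)^+\le1-\nu_jf$. Therefore,

$$\mathbb E\,Y^+=\mathbb E\,Y^-\le w_i(1-\nu_j). \tag{7}$$

Put $V=zf-G_{ji}$ and $W=z-G_{ji}$, so that $Y=\beta(V-W)$. Lemma 2 gives $|V|\le R$. For fixed $S$, the number $W$ is the average of $V$ over $k$ with weights $\sum_l\nu_l\Psi_k(l,S)$, so $|W|\le R$ as well. The constant $\nu_i$ in $q$ drops out because $\mathbb E\,Y=0$, and (7) yields

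$$H(\delta)=\mathbb E\big[Y\big(\beta V+(2-\beta)W\big)\big]\le2R\,\mathbb E|Y|\le4Rw_i(1-\nu_j). \tag{8}$$

For exact data, $\mathbb E[Y\,|\,S]=0$. Since $W$ and $g$ depend only on $S$, we obtain

$$H(\delta)=\mathbb E\,Y^2\le\mathbb E[Y(V-W)]=\mathbb E[Y(V+g)]\le Rw_i(1-\nu_j). \tag{9}$$

**Computation of $C(\delta)$.** Since $\sum_{l\ne j}d_l=-d_j$, the Cauchy–Schwarz inequality gives

$$C(\delta)\ge\frac{w_i\,d_j^2}{\rho_{ij}(1-\rho_{ij})}.$$

We have $d_j=1-\nu_j-\nu_i\rho_{ij}\ge(1-\nu_j)(1-\rho_{ij})>0$. Thus $C(\delta)\ge md_j\,Rw_i(1-\nu_j)$. By the first claim of Lemma 2,

$$md_j\ge(m-1)d_j\ge(m-1)(1-\nu_j)-\nu_j\ge D.$$

Dividing (8) and (9) by $C(\delta)$ completes the proof. □

The direction $\delta$ depends only on $\theta$ and $A$, and the argument for (9) applies to each subset separately. So, whichever products in $A$ are withheld, a purchase carries at most a fraction $1/D$ of the information that the path carries about this direction.

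### 3.3 Sharpness

The next proposition, proved in Appendix A, shows that the constant for exact data is asymptotically best possible and that a dominant product can remove the slowdown.

**Proposition 3** *Let $m\ge3$, $N=\{0,\ldots,m\}$ and $A=\{1,\ldots,m\}$.*

*(a) For the uniform chain, where $D=m-2$, there are exact data with $\gamma$ arbitrarily close to $1/(m+1)$.*

*(b) There are a positive $\theta$ and exact data with $\gamma\ge1/3$.*

## 4 Randomly Offered Subsets

Let $N=\{0,\ldots,m\}$ with $m\ge2$, where product 0 is the no-purchase option. Each product in $A=\{1,\ldots,m\}$ is offered independently with probability $a\in[1/m,1)$. We assume that the data are exact at a parameter $\theta^*$ that is *$\kappa$-regular*. This means that, for all distinct $i,j\in A$,

$$\frac1{\kappa m}\le\lambda^*_j,\ \rho^*_{ij}\le\frac\kappa m,\qquad \lambda^*_0,\ \rho^*_{i0}\ge\frac1\kappa.$$

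From here on, the constants in $O(\cdot)$ depend only on $\kappa$, and $X\asymp X'$ means that $X=O(X')$ and $X'=O(X)$.

For a direction $\delta$, let $\xi=\delta\lambda+\sum_iw_i\,\delta\rho_i$. This is the change in the mean flow into each product when the visit counts are held fixed. Define

$$C_1(\delta)=\sum_j\frac{\xi_j^2}{\lambda_j},\qquad C_2(\delta)=\sum_{i\in A}w_i\sum_{j\ne i}\frac{(\delta\rho_{ij})^2}{\rho_{ij}},\qquad B=a\,C_1+\frac{a^2}m\,C_2.$$

**Theorem 4** *Under the assumptions of this section, we have $H\asymp B$ and $C\asymp C_1+C_2$ at $\theta^*$. Consequently, the $m$ largest speeds are $\asymp a$, and the other $m(m-1)$ speeds are $\asymp a^2/m$.*

The proof is in Appendix B. With $s=am$ products on offer on average, we get $1/\gamma\asymp m^3/s^2$. This is linear in $m$ when half of the products are offered, which matches the order in Theorem 1. It is cubic when the mean number of offered products is bounded.

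The slowdown is not only local. In our parameterization, the multinomial logit model with weights $\lambda$ has $\rho_{ij}=\lambda_j/(1-\lambda_i)$. The starting point of Şimşek and Topaloglu (2018), which becomes $\lambda_j=1/(m+1)$ and $\rho_{ij}=1/m$, is of this form.

**Theorem 5** *Under the assumptions of this section with $a=1/2$, there is $K$, depending only on $\kappa$, such that after $\ell\le m/K$ iterations from this starting point,*

$$\left|\log\frac{\rho_{ij}(1-\lambda_i)}{\lambda_j}\right|\le\frac{K\ell}m\qquad\forall\,i\in A,\ j\in N\setminus\{i\}.$$

The proof is in Appendix C. A run of $o(m)$ iterations thus returns a multinomial logit model up to factors $1+o(1)$ in the transition probabilities, whichever $\kappa$-regular chain generated the data.

## 5 A Corrected Algorithm

Theorem 4 suggests using $B$ in place of $C$ as the preconditioner. By (3),

$$L'(\delta)=\sum_jr_j\xi_j+\sum_{i\in A}w_i\sum_j(r_{ij}-r_j)\,\delta\rho_{ij}.$$

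In the coordinates $(\xi,\delta\rho)$, maximizing $L'(\delta)-B(\delta)/2$ splits into one problem per row, each with a single linear constraint. Step 3 below gives the solution $\delta=B^{-1}\nabla L$.

**Step 1.** Choose a positive $\theta$ and a step size $\eta>0$.

**Step 2. (Expectation)** Compute $r_j$, $r_{ij}$ and $w_i$ by (2).

**Step 3. (Correction)** Set

$$\delta\rho_{ij}=\frac m{a^2}\,\rho_{ij}\Big(r_{ij}-r_j-\sum_l\rho_{il}(r_{il}-r_l)\Big),\qquad \delta\lambda_j=\frac{\lambda_j(r_j-1)}a-\sum_{i\in A}w_i\,\delta\rho_{ij}.$$

**Step 4.** Move to $\theta+\eta\delta$ if this point is positive and has a larger likelihood than $M(\theta)$. Otherwise, move to $M(\theta)$. Return to Step 2.

The difference $r_{ij}-r_j$ isolates the evidence that product $j$ needs more flow from product $i$ in particular. Step 3 amplifies this evidence and adjusts $\lambda$ to offset the resulting change in mean flows. The added cost per iteration is $O(|N|^2)$ operations and two likelihood evaluations. On any data, each iteration gains at least as much likelihood as an EM iteration from the same point.

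**Theorem 6** *Under the assumptions of Section 4, there is $c\in(0,1)$, depending only on $\kappa$, with the following property. For each $\eta\in(0,c]$, there is a neighborhood of $\theta^*$, which may depend on the instance, from which the iterates converge to $\theta^*$ and satisfy*

$$L(\theta^*)-L(\theta^{\ell+1})\le(1-c\eta)\,\big(L(\theta^*)-L(\theta^\ell)\big).$$

*Proof.* By Theorem 4, we can choose $c$ so that $cB\le H\le B/c$ at $\theta^*$. The map $T(\theta)=\theta+\eta B^{-1}\nabla L$ has Jacobian $I-\eta B^{-1}H$ at $\theta^*$. This matrix is self-adjoint in the inner product given by $H$, and its eigenvalues lie in $[0,1-c\eta]$.

As $\theta\to\theta^*$, we have $L(\theta^*)-L(\theta)=(\frac12+o(1))H(\theta-\theta^*)$. Near $\theta^*$, the point $T(\theta)$ is therefore positive, and $T$ multiplies the likelihood gap by at most $(1-c\eta)^2+o(1)\le1-c\eta$. Step 4 does at least as well. By continuity, both candidates stay in a ball where the gap is comparable to the squared distance from $\theta^*$. Hence the points of this ball with a small enough gap form an invariant neighborhood. □

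For a fixed instance, these conclusions extend to large independent samples. The likelihood is smooth in the parameters and the data frequencies, and $H$ is positive definite at $\theta^*$. By the implicit function theorem and the strong law, all large enough samples almost surely have a positive local maximizer that tends to $\theta^*$. By continuity, Theorems 4 and 6 hold at this maximizer with slightly worse constants.

## 6 Conclusions and Research Directions

Unless one product dominates the first choices, the EM algorithm is slow at every positive fixed point, and no choice of offered subsets avoids this. For regular chains under independent availability, we found the exact order of the slowdown and removed it locally.

Our results do not cover fixed points on the boundary, which can arise in small samples. We have not bounded the neighborhood or the sample size needed for Theorem 6, and we have not tested the correction numerically. These questions remain open, as does the design of a correction for sparse chains or for correlated stock-outs.

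## A Appendix: Proof of Proposition 3

Both parts use the following design. Give each $i\in A$ an exponent $b_i>0$ and a family $\mathcal S_i$ of subsets that omit $i$. We require that any other product $l$ omitted by a member of $\mathcal S_i$ has $b_l<b_i$. For small $\epsilon>0$, offer each $S\in\mathcal S_i$ with probability $\epsilon^{b_i}/x_i(S)$, and offer $N$ with the remaining probability.

Substitute $\delta\rho_i=\epsilon^{-b_i/2}d^i$ and let $\epsilon\to0$. By (4) and the condition on the exponents, $H$ and $C$ converge to block diagonal forms, and the limit of $C$ is positive definite. Their $\lambda$ blocks coincide. Hence $\gamma\to\min\{1,\gamma_1,\ldots,\gamma_m\}$, where

$$\gamma_i=\min_{d}\frac{|\mathcal S_i|^{-1}\sum_{S\in\mathcal S_i}J_S(d)}{\sum_{k\ne i}d_k^2/\rho_{ik}},\qquad J_S(d)=\sum_{k\in S}\frac{x_i(S)}{p_k(S)}\Big(\sum_ld_l\Psi_k(l,S)\Big)^2.$$

The minimum is over nonzero $d$ with zero sum and $d_i=0$. For $S=N\setminus\{i\}$, we have

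$$J_S(d)=\sum_{k\ne i}\frac{\lambda_i\,d_k^2}{\lambda_k+\lambda_i\rho_{ik}}. \tag{10}$$

**Part (a).** Take $\mathcal S_i=\{N\setminus\{i\}\}$ and $b_i=1$. With $\lambda_k=1/(m+1)$ and $\rho_{ik}=1/m$, equation (10) gives $\gamma_i=1/(m+1)$.

**Part (b).** For small $t>0$, put $\lambda_0=t^{3m}$, and put $\lambda_l=t^{3m-l}$ and $\rho_{1l}=t^l$ for $2\le l\le m$. Assign the remaining masses to $\lambda_1$ and $\rho_{10}$. For $i\ge2$, let $\rho_{i1}=3/4$ and let the other $m-1$ off-diagonal entries of row $i$ be equal.

Take $\mathcal S_1=\{N\setminus\{1\}\}$ with $b_1=1$. For $i\ge2$, take $\mathcal S_i=\{N\setminus\{i\},N\setminus\{1,i\}\}$ with $b_i=2$. As $t\to0$, equation (10) gives $\gamma_1\to1$.

Fix $i\ge2$. In (10), the coefficient of $d_k^2$ tends to $1/\rho_{ik}$ for $k=0$ and for $2\le k<i$. For $S=N\setminus\{1,i\}$, equation (1) gives $x_1\to1$ and $x_i\sim t^i$. For $k>i$, it follows that $p_k\sim x_i\rho_{ik}$, while $\Psi_k(1,S)\le t^k+t^i\to0$. So the term of $J_S(d)$ with index $k>i$ tends to $d_k^2/\rho_{ik}$. These limits are uniform over unit vectors $d$.

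In the limit, the numerator of $\gamma_i$ is thus at least $Z/2$, where $Z=\sum_{k\ne1,i}d_k^2/\rho_{ik}$. The Cauchy–Schwarz inequality gives $d_1^2\le Z/4$, so the denominator is at most $4Z/3$. Hence $\liminf\gamma_i\ge3/8$. Choosing first $t$ and then $\epsilon$ small gives $\gamma\ge1/3$. □

## B Appendix: Proof of Theorem 4

We collect three tools. In this appendix, all quantities are evaluated at $\theta^*$.

**Matrix bounds.** Call a nonnegative square matrix $Q$ of order at most $m$ *diffuse* if its entries are $O(1/m)$ and its row sums are at most $1-1/\kappa$. The row sums of $(I-Q)^{-1}$ are then at most $\kappa$, so $(I-Q)^{-1}-I=(I-Q)^{-1}Q$ has entries $O(1/m)$. Hence $I-Q$ and its inverse have spectral norm $O(1)$.

Every principal submatrix of $\rho_{AA}$ is diffuse. Therefore, for $i\notin S$ and $k\in S\cap A$,

$$x_i\asymp\frac1m,\qquad \Psi_k(i,S)=O\Big(\frac1m\Big),\qquad \frac1{\kappa m}\le p_k\le\frac{\kappa^2}m,\qquad p_0\ge\frac1\kappa. \tag{11}$$

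The upper bound on $p_k$ uses (1) and $\sum_ix_i\le\kappa(1-\lambda_0)\le\kappa-1$.

**First visits.** For $l\notin S$, write $S^+=S\cup\{l\}$. Splitting the walk at its first visit to $l$ gives

$$p(S)-p(S^+)=p_l(S^+)\big(\Psi(l,S)-e_l\big),\qquad x(S)-x(S^+)=p_l(S^+)\,G_{l\cdot}(S). \tag{12}$$

These identities hold for every positive transition matrix and every initial distribution. The first is Lemma 1 of Gupta and Hsu (2020).

**Variance bounds.** For a function $F$ of the random subset, let $\partial_lF=F(S\cup\{l\})-F(S\setminus\{l\})$. Its coefficients in the orthonormal product basis satisfy $\hat F(\{l\})^2=a(1-a)(\mathbb E\,\partial_lF)^2$ and $\sum_{T\ni l}\hat F(T)^2=a(1-a)\mathbb E(\partial_lF)^2$; see Section 8.4 in O'Donnell (2014). By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_l(\mathbb E\,\partial_lF)^2\le\frac{\operatorname{Var}F}{a(1-a)}\le\sum_l\mathbb E(\partial_lF)^2, \tag{13}$$

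$$|\operatorname{Cov}(F,F')|\le\sum_l\big(\mathbb E(\partial_lF)^2\;\mathbb E(\partial_lF')^2\big)^{1/2}. \tag{14}$$

The next lemma shows that the visit counts fluctuate by comparable amounts in all directions.

**Lemma 7** *For $j\in A$ and $v\in\mathbb R^{A\setminus\{j\}}$, we have $\operatorname{Var}(x\cdot v\mid j\in S)\asymp a(1-a)\|v\|^2/m^2$.*

*Proof.* Condition on $j\in S$ and restrict all vectors to $A'=A\setminus\{j\}$. Let $u=(I-\rho_{A'A'})^{-1}v$, so that $\|u\|\asymp\|v\|$. By (1), $x\cdot v=\lambda\cdot u-F$, where $F=p\cdot u$. By (12),

$$\partial_lF=p_l(S\cup\{l\})\Big(u_l-\sum_{k\in A'}\Psi_k(l,S\setminus\{l\})\,u_k\Big).$$

By (11), $(\partial_lF)^2=O(m^{-2})(u_l^2+\|u\|^2/m)$. The upper bound follows from (13).

For the lower bound, write $\mathbb E\,\partial_lF=\bar p_l\,((I-Q)u)_l$, where

$$\bar p_l=\mathbb E\,p_l(S\cup\{l\})\asymp1/m,\qquad Q_{lk}=\mathbb E\big[p_l(S\cup\{l\})\,\Psi_k(l,S\setminus\{l\})\big]/\bar p_l.$$

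Row $l$ of $Q$ sums to at most $1-\rho_{l0}$, so $Q$ is diffuse by (11). Hence $\sum_l(\mathbb E\,\partial_lF)^2\asymp\|u\|^2/m^2$, and (13) applies again. □

*Proof of Theorem 4.* Restrict vectors and matrices to $A$, and write $\alpha$ and $\Delta$ for the restrictions of $\delta\lambda$ and $\delta\rho$. These determine the direction. We use $\|\cdot\|$ for Euclidean and Frobenius norms. In each of $\delta\lambda$, $\delta\rho_i$, $\xi$ and $\dot p$, the square of coordinate 0 is at most $m$ times the squared norm of the other coordinates. Since $w_i\asymp(1-a)/m$, regularity, (4) and (11) give

$$C_1\asymp m\|\xi\|^2,\qquad C_2\asymp(1-a)\|\Delta\|^2,\qquad C\asymp m\|\alpha\|^2+C_2,\qquad H\asymp m\,\mathbb E\|\dot p\|^2. \tag{15}$$

We twice use the fact that $\|v+v'\|^2+Z\asymp\|v\|^2+Z$ whenever $\|v'\|^2=O(Z)$. First, $\xi=\alpha+w\Delta$ and $m\|w\Delta\|^2=O(C_2)$, so $C\asymp C_1+C_2$.

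We turn to $H$. Let $\Gamma=(I-\rho_{AA})^{-1}$ and $\tilde\Delta=\Delta\Gamma$. Differentiating (1) and multiplying by $\Gamma$ gives

$$\dot p\,\Gamma+\dot x=\alpha\Gamma+x\tilde\Delta.$$

The vector $\dot p$ is supported on $S'=S\cap A$, where $\dot x$ vanishes. The matrix $\Gamma_{S'S'}$ has spectral norm $O(1)$. So does its inverse, which is the Schur complement $I-\rho_{S'S'}-\rho_{S'U}(I-\rho_{UU})^{-1}\rho_{US'}$. Consequently,

$$H\asymp am\sum_{j\in A}\mathbb E\big[(\alpha\Gamma+x\tilde\Delta)_j^2\bigm|j\in S\big]. \tag{16}$$

We split each conditional second moment into a variance and a squared mean.

For the variances, $\Delta=\tilde\Delta(I-\rho_{AA})$ and $\Delta_{jj}=0$ imply $\tilde\Delta_{jj}=\sum_{l\ne j}\tilde\Delta_{jl}\rho_{lj}$. Thus

$$\sum_j\tilde\Delta_{jj}^2=O(1/m)\sum_{i\ne j}\tilde\Delta_{ij}^2,\qquad \sum_{i\ne j}\tilde\Delta_{ij}^2\asymp\|\tilde\Delta\|^2\asymp\|\Delta\|^2. \tag{17}$$

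By Lemma 7, the variances contribute an amount $Z\asymp a^2(1-a)\|\Delta\|^2/m$ to (16).

For the means, $\mathbb E[x\mid j\in S]=w+(1-a)\mathbb E\,\partial_jx$. By (12), coordinate $j$ of $\partial_jx$ is $O(1/m)$ and its other coordinates are $O(1/m^2)$. The $j$th conditional mean is therefore $(\xi\Gamma)_j+\zeta_j$, where

$$\zeta_j^2=O\big((1-a)^2\big)\Big(\frac{\tilde\Delta_{jj}^2}{m^2}+\frac{\|\tilde\Delta_{\cdot j}\|^2}{m^3}\Big).$$

By (17) and $am\ge1$, we have $am\|\zeta\|^2=O(a(1-a)\|\Delta\|^2/m^2)=O(Z)$. Using (15), we conclude that

$$H\asymp am\|\xi\Gamma+\zeta\|^2+Z\asymp am\|\xi\|^2+Z\asymp B.$$

Relative to $C_1+C_2$, the form $B$ has eigenvalue $a$ with multiplicity $m$ and eigenvalue $a^2/m$ with multiplicity $m(m-1)$. The claim about the speeds follows from the Courant–Fischer theorem. □

## C Appendix: Proof of Theorem 5

Let $K_0=5\kappa^2$. Call $\theta$ *admissible* if it satisfies three conditions:

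- $\lambda_j\ge1/(K_0m)$ for all $j\in N$;
- $\lambda_j\le K_0/m$ for all $j\in A$;
- $\rho_{ij}$ is within a factor 1.1 of $\lambda_j$ whenever $j\ne i$.

We study one iteration from an admissible point. Unstarred quantities refer to this point, and $p^*$ refers to $\theta^*$.

**Choice probabilities.** Let $\Lambda=\sum_{k\in S}\lambda_k$, so that $\Lambda\ge|S|/(K_0m)$. For $k\in S$, equation (1) shows that $p_k$ is within a factor 1.1 of $\lambda_k(1+\sum_ix_i)$. For $j\notin S$, the probability $\Psi_k(j,S)=\sum_iG_{ji}\rho_{ik}$ is within the same factor of $\lambda_k\sum_iG_{ji}$. Summing over $k\in S$, we see that $1+\sum_ix_i$ and $\sum_iG_{ji}$ are within a factor 1.1 of $1/\Lambda$. Hence

$$p_k\text{ and }\Psi_k(j,S)\text{ are within a factor }1.21\text{ of }\lambda_k/\Lambda. \tag{18}$$

For $i\notin S$ and $l\ne i$, the equations $x_i=\lambda_i+(x\rho)_i$ and $G_{li}=(G\rho)_{li}$ likewise show that $x_i$ and $G_{li}$ are at most $1.21\lambda_i/\Lambda=O(1/|S|)$.

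**Update of $\lambda$.** Let

$$\bar h_j(S)=\mathbb E[h_j\mid S]=\sum_{k\in S}p_k^*\,\Psi_k(j,S)/p_k.$$

For $j\notin S$, (18) gives $\bar h_j\le1.21^2<3/2$. For $j\in S$, (18) and $p_j\ge\lambda_j$ give $p_j^*\Lambda/1.21\le\lambda_j\bar h_j\le p_j^*$. We also have $\mathbb E[\Lambda\mid j\in S]\ge1/2$. Applying (11) to $p^*$, we obtain, for $j\in A$,

$$\frac1{5\kappa m}\le\lambda_jr_j\le\frac{\kappa^2}{2m}+\frac34\lambda_j\le\frac{K_0}m,\qquad \lambda_0r_0\ge\frac1{5\kappa}.$$

The update therefore preserves the bounds on $\lambda$. These inequalities also show that $1=O(r_j)$ and $\bar h_j=O(r_j)$ for all $j\in N$.

**Update of $\rho$.** Add a product $l\notin S$ to $S$. By (12) and (18), for $k\in S$,

$$1\le\frac{p_k(S)}{p_k(S^+)}=1+\frac{p_l(S^+)\Psi_k(l,S)}{p_k(S^+)}=1+O(1/|S|).$$

The same estimate holds for $\Psi_k(j,\cdot)$ with $j\notin S^+$, by applying (12) to a walk started at $j$. It holds for $p_k^*$ by (11). When $j\ne l$, the new term $k=l$ in $\bar h_j$ is $O(1/m)$. Together with the second identity in (12), these estimates give

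$$|\partial_l\bar h_j|=\begin{cases}O(r_j/|S|)&l\ne j,\\O(r_j)&l=j,\end{cases}\qquad|\partial_lx_i|=\begin{cases}O(1/|S|^2)&l\ne i,\\O(1/|S|)&l=i.\end{cases}$$

Here $S$ excludes $l$, so $|S|-1$ is binomial with parameters $m-1$ and $1/2$. Hoeffding's inequality gives $\mathbb E|S|^{-4}=O(m^{-4})$. For $j\ne i$, inequality (14) now yields $|\operatorname{Cov}(x_i,\bar h_j)|=O(r_j/m^2)$. Since $\mathbb E\,x_i\ge\lambda_i/2\ge1/(2K_0m)$,

$$\frac{r_{ij}}{r_j}=\frac{\mathbb E\,x_i}{w_i}\,\big(1+O(1/m)\big). \tag{19}$$

**Induction.** Let $\Omega_i$ be the difference between the largest and smallest values of $\log(\rho_{ij}/\lambda_j)$ over $j\ne i$. The first factor in (19) does not depend on $j$. Hence there are $K_1$ and $m_0$, depending only on $\kappa$, such that an iteration from an admissible point increases $\Omega_i$ by at most $K_1/m$ whenever $m\ge m_0$. Moreover, $1/(1-\lambda_i)$ is a weighted average of the ratios $\rho_{ij}/\lambda_j$, so

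$$\left|\log\frac{\rho_{ij}(1-\lambda_i)}{\lambda_j}\right|\le\Omega_i. \tag{20}$$

Set $K=\max\{20K_1,25K_0,m_0\}$. At the starting point, $\Omega_i=0$, which settles the case $\ell=0$. If $1\le\ell\le m/K$, then $m\ge K$ and the starting point is admissible.

If the points before iteration $\ell$ are admissible, then after this iteration $\Omega_i\le K_1\ell/m\le0.05$ and $\lambda_i\le K_0/m\le0.04$. Since $e^{0.05}/0.96<1.1$, inequality (20) shows that the new point is admissible too. The theorem follows from (20) by induction. □
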